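\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\lin}{\mathrm{lin}}

\title{Representation learning in nonlinear Bayesian neural networks\\ with many outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perturbation theory predicts that the hidden layer kernels of a wide Bayesian neural network change during inference by an amount proportional to the ratio of the number of outputs $m$ to the width $n$. What a nonlinear network learns when both $m$ and the number of examples $p$ grow with its width has remained open. Here, we prove that the answer depends sharply on depth. For one hidden layer of odd nonlinear units, we treat the limit in which inputs, hidden units, outputs, and examples are all proportional in number. Below a fixed coupling strength, the network learns the same kernels as a linear network trained on a renormalized input Gram matrix, which is determined by three scalar equations. The inputs may be correlated, and the targets need not come from the model. For $L\geq2$ hidden $\tanh$ layers, $m/n$ is no longer the relevant parameter. The last hidden layer keeps its infinite-width kernel if $n\gg mp^{1-1/L}$, and this threshold is sharp. Below it, the network can gate its own units and learn task-dependent kernels exactly, even when $m/n$ and $p/n$ both tend to zero.
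\end{abstract}

\section{Introduction}

An infinitely wide Bayesian neural network (BNN) is a Gaussian process (GP), and the kernels that describe its hidden layers ignore the targets \cite{neal,lee}. To understand representation learning, one must therefore leave this limit. Zavatone-Veth, Canatar, Ruben, and Pehlevan \cite{zv} proposed a general formula for the leading finite-width change in the kernels. It is proportional to the number of outputs divided by the width, which suggests that representations change appreciably once these numbers are comparable. They closed by asking about limits in which the outputs and the dataset grow with the network, and noted that nonlinear units obstruct the available methods.

This regime is the natural one for studying representations shared across many tasks. It is also difficult. With $m$ outputs and $p$ examples proportional to the width $n$, the likelihood is of order $e^{-cn^2}$, and the kernel changes in a positive fraction of all directions. The posterior is then a large deviation of a non-Gaussian random matrix, and one can neither truncate the expansion in $1/n$ nor take a saddle point over the kernel. In this paper, we make the following contributions:
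\begin{itemize}
\item For one nonlinear hidden layer, we determine the evidence, the average kernels, the kernel spectrum, and the distribution of preactivations in this limit, at any sufficiently small fixed coupling (Theorem \ref{thm:shallow}). They are given by a linear network whose posterior is strongly log-concave. The activation function enters only through three self-consistent scalars.
\item For $L$ hidden $\tanh$ layers, we show that the width at which representation learning sets in is $mp^{1-1/L}$, whereas linear networks of any fixed depth stay at their GP kernels whenever $n\gg m$ (Theorem \ref{thm:deep}). Below this width, the network has at least the evidence of every member of an infinite family of gated kernels, to leading order. It can therefore outperform its GP limit at widths far above both $m$ and $p$.
\end{itemize}
Complete proofs are given in the appendices.

\section{Preliminaries}

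Greek subscripts index examples and Latin subscripts index neurons. We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$ for the operator, Frobenius, and trace norms, and $a\ll b$ for $a/b\to0$. For a matrix indexed by examples, whose entries are scalars or blocks of fixed size, we define
\begin{align}
\Delta(A)^2=\sum_{\mu=1}^p\max_\nu\|A_{\mu\nu}\|_F^2 .
\end{align}
This is a norm with $\Delta(A)\le\|A\|_F$. For scalar entries, $|\tr A|\le\sqrt p\,\Delta(A)$. If the entries of $A$ tend uniformly to zero, then $\Delta(A)^2=o(p)$.

\subsection{Bayesian neural networks with linear readout}

We consider fully-connected networks with $L$ hidden layers of width $n$, no biases, and independent standard Gaussian weights:
\begin{align}
\mathbf h^{(1)}=n_0^{-1/2}W^{(1)}\mathbf x,\qquad \mathbf h^{(\ell+1)}=n^{-1/2}W^{(\ell+1)}\phi(\mathbf h^{(\ell)}),\qquad \mathbf f=\mathbf h^{(L+1)}\in\R^m .
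\end{align}
The training set has Gram matrices $G_{\mu\nu}=n_0^{-1}\mathbf x_\mu\cdot\mathbf x_\nu$ and $[G_{yy}]_{\mu\nu}=m^{-1}\mathbf y_\mu\cdot\mathbf y_\nu$. The hidden layer kernels are $K^{(\ell)}_{\mu\nu}=n^{-1}\phi(\mathbf h^{(\ell)}_\mu)\cdot\phi(\mathbf h^{(\ell)}_\nu)$, with infinite-width values $K^{(\ell)}_\infty$ and $K_\infty^{(0)}=G$.

We use the likelihood $\exp(-\frac\beta2\sum_\mu|\mathbf f(\mathbf x_\mu)-\mathbf y_\mu|^2)$ with $\beta>0$ fixed, and denote posterior averages by $\langle\cdot\rangle$. Integrating out the readout weights \cite[Appendix B]{zv} leaves the prior on the hidden layers reweighted by $\Psi(K^{(L)})$, where
\begin{align}\label{eq:Psi}
\Psi(K)=(\det P)^{m/2}\exp\Big(-\frac{m\beta}2\tr G_{yy}P\Big),\qquad P=(I+\beta K)^{-1}.
\end{align}
We call $Z=\E\,\Psi(K^{(L)})$ the evidence.

\subsection{The leading finite-width correction}

The gradient of $\log\Psi$ is $\frac m2\Phi$, where $\Phi(K)=\beta^2PG_{yy}P-\beta P$. The formula of \cite{zv}, stated there for fixed $m$ and $p$, is
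\begin{align}\label{eq:conj}
\langle K^{(\ell)}\rangle=\E K^{(\ell)}+\frac m2\sum_{\mu,\nu}\Phi(K_\infty^{(L)})_{\mu\nu}\cov\big(K^{(\ell)},K^{(L)}_{\mu\nu}\big)+\ldots,
\end{align}
with the covariance taken under the prior. We define the coupling strength and the normalized target Gram matrix by
\begin{align}
\varepsilon=\frac{\beta m}{n}\big(1+\beta\|G_{yy}\|\big),\qquad T=\frac{\beta G_{yy}}{1+\beta\|G_{yy}\|},
\end{align}
so that $\frac mn\|\Phi\|\le\varepsilon$ and $\|T\|\le1$.

\section{Learned representations in networks with one nonlinear hidden layer}\label{sec:shallow}

We first take $L=1$ and drop the layer index. The data form a deterministic sequence indexed by $n$.

\subsection{Assumptions}

\begin{assumption}\label{ass}
For some fixed $\Lambda\geq1$:
\begin{enumerate}
\item $\phi$ is odd and measurable, grows at most linearly, and is not almost everywhere equal to a linear function.
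\item $\beta\le\Lambda$, $p/n\to\alpha\in(0,\Lambda)$, $\|G\|\le\Lambda$, and $p^{-1}\tr G\to1$. Every principal submatrix of $G$ of size at most $p/\Lambda$ has all its eigenvalues at least $1/\Lambda$.
\item Every fixed product $v$ of copies of $G$ and $T$ satisfies $\Delta\big(v-p^{-1}\tr(v)I\big)^2=o(p)$.
\end{enumerate}
\end{assumption}

The first condition admits $\tanh$, $\operatorname{erf}$, and $\operatorname{sign}$. The second allows $G$ to be singular, so $p$ may exceed $n_0$. The third says that the eigenvectors of the data are not aligned with individual examples. It places no restriction on how the inputs and targets are aligned with each other.

For instance, let $n_0$, $m$, and $p$ be proportional, and let the inputs be independent centered Gaussian vectors whose covariance is well conditioned and has trace $n_0$. Let each target be a centered, $O(1)$-Lipschitz function of its input and of independent Gaussian noise. Then the conditions on the data hold almost surely (Appendix \ref{app:data}), and $\varepsilon\le C[\beta m+\beta^2(m+p)]/n$. The coupling is thus small at any fixed ratios if the temperature is high, and at any fixed temperature if $m/n$ and $p/n$ are small constants.

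\subsection{A renormalized linear network}

Let $\chi=(h,\phi(h))^\top$ with $h\sim\N(0,1)$. For a small symmetric $2\times2$ matrix $\Theta$, let $\nu_\Theta$ be the law of $\chi$ reweighted by $e^{\chi^\top\Theta\chi/2}/\mathcal Z_\Theta$, where $\mathcal Z_\Theta=\E e^{\chi^\top\Theta\chi/2}$. Let $\Sigma$ be the covariance of $\nu_\Theta$, and define $\kappa$, $\sigma>0$, and $\lambda$ by
\begin{align}\label{eq:params}
\Sigma^{-1}+\Theta=\begin{pmatrix}1+\lambda+\kappa^2/\sigma^2&-\kappa/\sigma^2\\-\kappa/\sigma^2&1/\sigma^2\end{pmatrix}.
\end{align}
At $\Theta=0$, these are $\kappa=\E[h\phi(h)]$, $\sigma^2=\E[\phi(h)^2]-\kappa^2$, and $\lambda=0$.

We describe neuron $i$ by the vector $\xi_i=(\mathbf h_i,\mathbf s_i)\in\R^{2p}$ of its preactivations and postactivations on the training set. The matrix $Q=n^{-1}\sum_i\xi_i\xi_i^\top$ contains the preactivation kernel, the cross kernel, and $K=Q_{ss}$. The \emph{renormalized linear network} has the same likelihood $\Psi(K)$, but its neurons have the prior
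\begin{align}
\mathbf h_i\sim\N(0,G_\lambda),\quad G_\lambda=G(I+\lambda G)^{-1},\qquad \mathbf s_i=\kappa\mathbf h_i+\sigma\mathbf z_i,\quad\mathbf z_i\sim\N(0,I).
\end{align}
Its postactivations are those of an ordinary linear BNN with input Gram matrix
\begin{align}\label{eq:Gtilde}
\tilde G=\kappa^2G(I+\lambda G)^{-1}+\sigma^2I .
\end{align}
We denote its evidence and posterior averages by $Z_\lin$ and $\langle\cdot\rangle_\lin$. Finally, we fix $\Theta$ by the three scalar equations
\begin{align}\label{eq:sc}
\frac1p\sum_{\mu=1}^p\left\langle\begin{pmatrix}h_{1\mu}^2&h_{1\mu}s_{1\mu}\\h_{1\mu}s_{1\mu}&s_{1\mu}^2\end{pmatrix}\right\rangle_{\!\lin}=\Sigma .
\end{align}

\subsection{Equivalence of the two posteriors}

\begin{theorem}\label{thm:shallow}
Under Assumption \ref{ass}, there are constants $\varepsilon_0,C>0$, depending only on $\phi$ and $\Lambda$, such that the following holds if $\varepsilon\le\varepsilon_0$. For large $n$, \eqref{eq:sc} has a solution with $\|\Theta\|\le C\varepsilon+o(1)$. For any such solution:
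\begin{enumerate}
\item[(a)] The evidence is
\begin{align}\label{eq:evidence}
\log Z=\log Z_\lin+np\log\frac{\sigma\mathcal Z_\Theta}{\sqrt{\det\Sigma}}-\frac n2\log\det(I+\lambda G)+o(np).
\end{align}
\item[(b)] The average kernels agree: $p^{-1}\|\langle Q\rangle-\langle Q\rangle_\lin\|_1\to0$.
\item[(c)] For every fixed product $w$ of copies of $(I+\beta K)^{-1}$, $G$, and $T$, we have $p^{-1}(\tr w-\langle\tr w\rangle_\lin)\to0$ in posterior probability.
\item[(d)] For a uniformly chosen example $\mu$, the total variation distance between the posterior law of $(h_{1\mu},\phi(h_{1\mu}))$ and $\nu_\Theta$ tends to zero.
\end{enumerate}
\end{theorem}

The errors vanish at fixed $\varepsilon$, so the theorem captures all orders in $m/n$ and $p/n$. Part (c) describes a single posterior sample: it gives the spectrum of the learned kernel and its alignment with the inputs and targets. Gaussian integration by parts in the linear network gives
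\begin{align}\label{eq:ibp}
\langle K\rangle_\lin=\tilde G+\frac mn\,\tilde G\,\langle\Phi(K)K\rangle_\lin ,
\end{align}
which by (b) is a non-perturbative counterpart of \eqref{eq:conj} for the nonlinear network. The four-point function of $\phi$, which was the obstacle in \cite{zv}, does not appear. Only one-dimensional integrals of $\phi$ are needed.

The renormalization is necessary. The usual Gaussian equivalence principle would set $\Theta=0$, and this is in general wrong at first order. For example, if $\phi=\operatorname{sign}$ then $K_{\mu\mu}=1$ identically, while the correction in \eqref{eq:ibp} typically has a trace of order $\varepsilon p$. Equation \eqref{eq:sc} adjusts $\tilde G$ to cancel it. Part (d) shows, in the same vein, that the posterior preactivations are generally not Gaussian, although their kernels are those of a Gaussian model.

The proof replaces the neurons by linear ones, one at a time. Given the other neurons, a neuron is close to a spin system on $p$ sites with a quadratic interaction. That interaction is produced by the posterior, so we cannot assume that it is random in any convenient way. We show that the replacement costs at most a constant times $\Delta(R)^2$, where $R$ is the deviation of the Gaussian covariance from its single-site value (Appendices \ref{app:count} and \ref{app:neuron}). In the linear network, making $\Delta(R)^2$ large has an exponential cost of the same form (Appendix \ref{app:linear}). At small coupling this cost exceeds the accumulated error, which closes the argument (Appendix \ref{app:replace}).

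\section{Learned representations in deep nonlinear networks}\label{sec:deep}

One might expect to apply Theorem \ref{thm:shallow} layer by layer. This fails, because a deep network can generate its own biases. A low-rank signal that is too weak to affect the first layer can be amplified by each later weight matrix until it moves the last layer's units along their activation function.

To describe the resulting kernels, take $\phi=\tanh$. Fix an integer $k$ and a probability law $\pi$ on $[-\infty,\infty]^k$, and assign each example $\mu$ to an arbitrary group $g(\mu)\in\{1,\ldots,k\}$. We define the \emph{gated kernel}
\begin{align}
[K_\pi]_{\mu\nu}=\E_{c\sim\pi}\cov_{\mathbf h}\big(\phi(h_\mu+c_{g(\mu)}),\,\phi(h_\nu+c_{g(\nu)})\big),\qquad\mathbf h\sim\N(0,K_\infty^{(L-1)}).
\end{align}
Zero biases give $K_\infty^{(L)}$, and infinite biases give $0$. If $\pi$ is uniform on $\{(0,\infty),(\infty,0)\}$, then $K_\pi$ is half the block-diagonal part of $K_\infty^{(L)}$. This is the kernel of a network that devotes separate units to two groups of examples. We compare kernels using
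\begin{align}
d(K,K')=p^{-1}\big\|(I+\beta K)^{-1}-(I+\beta K')^{-1}\big\|_1\le\beta p^{-1}\|K-K'\|_1 ,
\end{align}
which ignores changes of rank $o(p)$.

\begin{theorem}\label{thm:deep}
Let $\phi=\tanh$, let $L\geq2$ be fixed, and let $1\ll p\ll n$. Suppose that $G$ has unit diagonal and eigenvalues in $[1/\Lambda,\Lambda]$, and that $\|G_{yy}\|\le\Lambda$.
\begin{enumerate}
\item[(a)] If $\ell\le L$ and $n\gg mp^{1-1/\ell}$, then $p^{-1}\|K^{(\ell)}-K^{(\ell)}_\infty\|_1\to0$ in posterior probability.
\item[(b)] If $n\ll mp^{1-1/L}$, then every gated kernel satisfies $\log Z\ge\log\Psi(K_\pi)-o(mp)$. The same lower bound holds for $\log\Psi(K^{(L)})$ with posterior probability tending to one.
\item[(c)] In case (b), $d(K^{(L)},K_\pi)\to0$ in posterior probability if $\|G_{yy}-K_\pi-\beta^{-1}I\|_1=o(p)$, and $d(K^{(L)},0)\to0$ in posterior probability if $\beta\|G_{yy}\|\le1$.
\end{enumerate}
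For $\phi(h)=h$, in contrast, $d(K^{(L)},K_\infty^{(L)})\to0$ in posterior probability whenever $n\gg m$.
\end{theorem}

Since $d(K_\infty^{(L)},0)$ is bounded away from zero, part (c) shows that the threshold in (a) is sharp for the last layer. For example, take $L=2$ and $m=p$. For $p\ll n\ll p^{3/2}$, the network is much wider than both its output and its dataset, and its first layer stays at the GP kernel. Yet, on suitable targets, its second layer finds a partition of the examples that it was not given and converges to the corresponding gated kernel. The prefactor $m/n$ in \eqref{eq:conj} gives no sign of this transition.

The adaptation improves prediction. Suppose that the $m$ output channels are drawn independently from $\N(0,K_\pi+\beta^{-1}I)$. The Kullback--Leibler divergence from this law to a model's marginal law of the targets is the model's cumulative excess log loss. For $n\ll mp^{1-1/L}$ it is $o(mp)$ (Appendix \ref{app:deep}). For the infinite-width GP it is of order $mp$ whenever $d(K_\pi,K_\infty^{(L)})$ stays away from zero.

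Finally, the collapse $d(K^{(L)},0)\to0$ in part (c) also occurs when $m$, $p$, and $n$ are proportional (Appendix \ref{app:deep}), however small the coupling. In that limit, the kernel of a deep nonlinear network need not approach its prior value as $\varepsilon\to0$. This is why Theorem \ref{thm:shallow} is restricted to one hidden layer.

\section{Related work}

Our starting point is \cite{zv}. Aitchison \cite{aitchison} and Yang et al.\ \cite{dkm} observed that representation learning survives at infinite width if the number of outputs is proportional to the width. They hold the dataset fixed, as do the large deviation results of \cite{andreis,papagiannouli}. Deep linear networks have been solved with growing datasets \cite{li,hz}, and admit exact mixture representations for multiple outputs \cite{bassetti}.

For nonlinear networks with $p$ proportional to $n$, existing work treats one output or a fixed number of them. This includes the kernel renormalization and kernel adaptation theories of statistical physics \cite{pacelli,seroussi,ewa}, and the rigorous reduction to a linear model by Camilli et al.\ \cite{camilli}, who assume a matched teacher. Theorem \ref{thm:shallow} concerns proportionally many outputs, and requires no teacher.

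The closest problem outside this literature is extensive-rank matrix factorization \cite{maillard}, for which universality in the law of the factors has been conjectured by Semerjian \cite{semerjian} and, at low signal-to-noise ratio, by Barbier et al.\ \cite{barbier}. There, the factors have independent entries and the data are drawn from the model. Here, the hidden activations are nonlinear functions of correlated inputs and the targets are prescribed. These two features are what produce the renormalized matrix \eqref{eq:Gtilde}. Unrenormalized Gaussian equivalence is well understood for untrained features \cite{hulu}.

Several ideas in our proof have antecedents. Equation \eqref{eq:sc} is a moment-matching condition of the kind used in expectation consistent inference \cite{ow}. Our expansion around the matched Gaussian is used in \cite{opw} to compute corrections to that approximation. The agreement of Ising and spherical models at high temperature was argued diagrammatically in \cite{pp} and proved for orthogonally invariant couplings in \cite{bs}. Our third assumption resembles the semirandom condition of \cite{dls}. Replacing one variable at a time is Lindeberg's method \cite{chatterjee}, and the random ordering in Appendix \ref{app:count} is borrowed from Radhakrishnan \cite{radhakrishnan}.

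The exponent $1/L$ in Theorem \ref{thm:deep} reflects the fact that prior tails grow heavier with depth \cite{vladimirova}. Rubin et al.\ \cite{rubin} compare the prior costs of feature learning patterns heuristically, and Baglioni et al.\ \cite{twofluid} find that a few units condense in single-output networks with $p$ proportional to $n$. The transition found here involves a positive fraction of the units, and occurs with $p\ll n$.

\section{Conclusions}

We have described representation learning in nonlinear BNNs whose outputs and datasets both grow with the width. With one hidden layer at small coupling, the nonlinearity amounts to a three-parameter change of the input Gram matrix. With more hidden layers, it lets the network change its kernel at widths larger than the number of outputs by a power of the dataset size.

\textit{Limitations.} Theorem \ref{thm:shallow} requires positive temperature and small coupling, and we have not estimated $\varepsilon_0$. It reduces the problem to a log-concave linear model, which we do not solve in closed form. Oddness is used to remove cubic terms in Appendix \ref{app:neuron}, so ReLU is not covered. Theorem \ref{thm:deep} is stated for $\tanh$ and well-conditioned inputs. Below the threshold it identifies the learned kernel only for the targets in part (c), and otherwise bounds the evidence from one side. In both results the depth is fixed.

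\newpage
\appendix
\numberwithin{equation}{section}
\centerline{\Large\textbf{Supplemental Information}}

\section{A counting lemma for principal submatrices}\label{app:count}

In this appendix, we show that a matrix with bounded norm and small entries has few principal submatrices that are strongly coupled. We refer to the indices $\mu$ as sites. All constants here are absolute.

\begin{lemma}\label{lem:count}
Let $R$ be a real symmetric $p\times p$ array of $4\times4$ blocks, with $\|R\|\le1$ and traceless diagonal blocks. For each set of sites $U$ there are numbers $d_\mu(U)\in[0,2]$, $\mu\in U$, such that $R_{UU}\preceq D=\bigoplus_{\mu\in U}d_\mu(U)I_4$ and, for every $V\geq1$,
\begin{align}
\sum_{|U|=V}\ \prod_{\mu\in U}d_\mu(U)^2\le C^Ve^{\Delta(R)^2}.
\end{align}
\end{lemma}

\begin{proof}
\emph{A dual vector.} Let $d$ minimize $\sum_\mu d_\mu$ subject to $R_{UU}\preceq D$ and $d_\mu\le2$. Tracelessness gives $d_\mu\ge0$, and we need only consider sets $U$ for which every $d_\mu>0$. The program is strictly feasible. Hence there are $X\succeq0$ and $t_\mu\ge0$ with $(D-R_{UU})X=0$, $\tr X_{\mu\mu}=1+t_\mu$, and $t_\mu(2-d_\mu)=0$. Then
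\[
2\textstyle\sum_\mu t_\mu\le\tr DX=\tr R_{UU}X\le\tr X=V+\sum_\mu t_\mu,
\]
so $\tr X\le2V$. A sample $z$ from $\N(0,X)$ lies in the kernel of $D-R_{UU}$, and each of its blocks $z_\mu\in\R^4$ has a coordinate of variance at least $1/4$. We can therefore fix $z$ with
\begin{align}\label{eq:z}
R_{UU}z=Dz,\qquad|z|^2+\sum_{\mu\in U}\log_+(1/|z_\mu|)\le CV.
\end{align}

\emph{A random process that does not depend on $U$.} Let $\theta_\mu=\max_\nu\|R_{\mu\nu}\|_F^2$. We define a law $\mathbb P_N$ on sequences of $N$ pairs $(\mu_j,e_j)$, where $\mu_j$ is a site and $e_j\in\{\pm1\}^4$. Given the earlier pairs, the next mark is uniform, and the next site is chosen with probability proportional to
\begin{align}
a_\mu=|F_\mu|^2+Y_\mu+\mathbf 1\{\mu\text{ has appeared}\},\qquad F_\mu=\sum_jR_{\mu\mu_j}e_j,\quad Y_\mu=\theta_\mu+\sum_j\|R_{\mu\mu_j}\|_F^2,
\end{align}
where the sums run over the earlier pairs. We bound from below the probability $\mathbb P_N(U)$ that the set of sites visited is $U$.

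Make $k_\mu=\lfloor|z_\mu|\rfloor+1$ copies of each $\mu\in U$, and let $N=\sum k_\mu\le\sum k_\mu^2\le CV$. Give each copy an independent mark with mean $z_\mu/k_\mu$ and an independent uniform time in $[0,1]$. Ordering the copies by time gives a random sequence whose entropy is at least $\log(N!/\prod k_\mu!)\ge\log N!-CV$. Along this sequence, $\|R\|\le1$ gives $\sum_{\mu=1}^pa_\mu\le CV+\Delta(R)^2$. The Gibbs variational inequality then yields
\begin{align}\label{eq:gibbs}
\log\mathbb P_N(U)\ge\log N!-N\log\big(CV+\Delta(R)^2\big)-CV+\sum_{\text{copies}}\E\log a,
\end{align}
where $a$ is the weight of a copy's site just before that copy arrives.

\emph{The weights on arrival.} Copies other than the first of each site have $a\ge1$. Condition on the time $t$ of the first copy of $\mu$. Each copy of another site has then arrived independently with probability $t$. We drop the subscript $\mu$ from $F,Y,\theta$, and put $\bar F=\E F$ and $s^2=\E Y$. Then $Y\ge\theta>0$, $\var Y\le\theta s^2$, and $\E|F-\bar F|^2\le4s^2$. By Chebyshev's inequality,
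\[
\E\log_+\frac{s^2}{Y}\le\log2+\frac{4\theta}{s^2}\log\frac{s^2}\theta\le C .
\]
If $|\bar F|>s$, we split on the event $|F|<|\bar F|/2$ to get
\[
\E\log_+\frac{|\bar F|^2}{a}\le\log4+\frac{16s^2}{|\bar F|^2}\log\frac{|\bar F|^2}{s^2}+\E\log_+\frac{s^2}Y\le C .
\]
In either case $\E\log a\ge2\log(|\bar F|+\sqrt\theta)-C$. By \eqref{eq:z}, $\bar F=t(d_\mu-R_{\mu\mu})z_\mu$, so $|\bar F|+\sqrt\theta\ge t\min(1,|z_\mu|)\,d_\mu$. Also $\E\log t\ge-k_\mu$. The last sum in \eqref{eq:gibbs} is therefore at least $\sum_\mu\log d_\mu^2-CV$.

Using $x^N/N!\le e^x$, we obtain $\prod_\mu d_\mu^2\le C^Ve^{\Delta(R)^2}\mathbb P_N(U)$. There are at most $CV$ possible values of $N$, and $\sum_U\mathbb P_N(U)\le1$ for each. Summing over $U$ proves the lemma.
\end{proof}

\section{A single neuron with a quadratic interaction}\label{app:neuron}

In Appendices \ref{app:neuron}--\ref{app:replace}, constants depend only on $\phi$ and $\Lambda$. We take $G$ to be invertible. This loses no generality: we use \eqref{eq:sc} only up to $o(1)$, and at fixed $n$ the averages in question are continuous as $G+\delta I\to G$, so we may add a multiple of the identity that tends to zero fast enough.

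Let $\mathsf N$ be the prior law of a nonlinear neuron $\xi=(\mathbf h,\mathbf s)$, and write $\chi_\mu=(h_\mu,s_\mu)^\top$. Then $\mathsf N=\varpi\,\nu_\Theta^{\otimes p}$, where
\begin{align}
\varpi(\xi)=\mathcal Z_\Theta^p(\det G)^{-1/2}\exp\Big(-\frac12\mathbf h^\top(G^{-1}-I)\mathbf h-\frac12\sum_\mu\chi_\mu^\top\Theta\chi_\mu\Big).
\end{align}
Define $\mathsf G=\varpi\,\N(0,\Sigma)^{\otimes p}$, and let $\cC_0$ be the prior covariance of a neuron in the renormalized linear network. By \eqref{eq:params},
\begin{align}\label{eq:mass}
\mathsf G=\Big(\frac{\sigma\mathcal Z_\Theta}{\sqrt{\det\Sigma}}\Big)^p\det(I+\lambda G)^{-1/2}\,\N(0,\cC_0).
\end{align}
For a small real symmetric $2p\times2p$ matrix $M$, we put $\cC_M=(\cC_0^{-1}-M)^{-1}$ and
\begin{align}
z(M)=\int e^{\xi^\top M\xi/2}d\mathsf G,\qquad\rho(M)=\frac1{z(M)}\int e^{\xi^\top M\xi/2}d\mathsf N,\qquad\Delta_M=\Delta(\cC_M-\Sigma\otimes I).
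\end{align}

\begin{proposition}\label{prop:neuron}
There is $c_0>0$ such that, if $\|\Theta\|,\|M\|\le c_0$ and $0<\delta\le1/2$,
\begin{align}
-C\big(\Delta_M^2+o(p)\big)\log(1/\delta)-C\delta p\le\log\rho(M)\le C\Delta_M^2+\log2 .
\end{align}
The $o(p)$ term does not depend on $M$ or $\delta$.
\end{proposition}

\subsection{Whitening}

Let $\gamma=\N(0,1)$. At each site, we pass to coordinates $(u,v)$ in which $\Sigma$ is the identity and $u$ is a positive multiple of $h$. Then $\nu_\Theta$ becomes a symmetric law $\nu$ with identity covariance, supported where $|v|\le C(1+|u|)$. Write its $u$-marginal as $r\gamma$, and decompose
\begin{align}
\nu=\gamma\otimes\gamma+\nu_1+\nu_2,\qquad\nu_1=(r-1)\gamma\otimes\gamma,\qquad\nu_2=\nu-r\gamma\otimes\gamma .
\end{align}
Both $\nu_1$ and $\nu_2$ annihilate polynomials of degree at most three. Moreover, $\nu_2$ annihilates functions of $u$ alone.

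In these coordinates $\cC_M$ becomes $I+R$, with $\Delta(R)\le C\Delta_M$. Let $\mathcal L_R$ be the ratio of the densities of $\N(0,I+R)$ and $\N(0,I)$. Then $\rho(M)$ equals
\begin{align}
\varrho(R,\nu)=\int\mathcal L_R\,d\nu^{\otimes p}.
\end{align}
We say that a complex symmetric matrix $A$ is \emph{$\eta$-close} to a positive definite matrix $A_0$ if $\|A_0^{-1/2}AA_0^{-1/2}-I\|\le\eta$. This property passes to principal submatrices. At $\Theta=0$ and $M=0$, we have $r=1$ and $I+R=G\oplus I$, where the summands correspond to $u$ and $v$. For any fixed $\eta>0$, a small enough $c_0$ therefore ensures that
\begin{align}\label{eq:hyp}
|\log r(u)|\le\eta(1+u^2),\qquad I+R\text{ is $\eta$-close to }G\oplus I .
\end{align}
For the second claim, note that $\cC_M$ is $O(c_0)$-close to $\cC_0$, and that $(G^{-1/2}\mathbf u,\mathbf v)$ has covariance $I+O(c_0)$ under $\N(0,\cC_0)$.

\subsection{The upper bound}

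We show that, for a small constant $\eta$, \eqref{eq:hyp} implies
\begin{align}\label{eq:upper}
|\varrho(R,\nu)|\le2e^{C\Delta(R)^2}.
\end{align}
We allow $R$ to be complex symmetric, with $\mathcal L_R$ defined by analytic continuation. The proof also allows complex $r$ when $\nu_2=0$.

We expand $\nu^{\otimes p}$ and integrate out the sites that carry $\gamma\otimes\gamma$. This gives
\begin{align}
\varrho=\sum_U\sum_{U'\subset U}I_{U'}(R_{UU}),\qquad I_{U'}(R')=\int\mathcal L_{R'}\,d\nu_1^{\otimes U\setminus U'}d\nu_2^{\otimes U'},
\end{align}
where $U=\emptyset$ contributes $1$. Let $V=|U|$.

\emph{A crude bound.} Suppose that $I+R'$ is $\delta_0$-close to $G'\oplus I$, with $\|G'\|\le\Lambda$ and $\eta\le\delta_0\le1/4$. The Gaussian density with covariance $I+R'$ has modulus at most $C^V$ times the density of $\N(0,(1+2\delta_0)(G'\oplus I))$. Hence
\[
|\mathcal L_{R'}(\mathbf u,\mathbf v)|\le C^Ve^{\delta_0|\mathbf v|^2}\frac{d\N(0,2G')}{d\gamma^{\otimes V}}(\mathbf u).
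\]
Integrating $e^{\delta_0v^2}$ over $v$ against $|\nu_2|$ leaves at most a constant times $e^{C\delta_0u^2}\gamma(du)$. For $|\nu_1|$ there is an extra factor $\eta$. We fix $\delta_0$ so small that $e^{C\delta_0|\mathbf u|^2}$ has mean at most $2^V$ under $\N(0,2G')$. Then
\begin{align}\label{eq:crude}
|I_{U'}(R')|\le C^V\eta^{|U\setminus U'|}.
\end{align}

\emph{Rescaling the sites.} We apply \eqref{eq:crude} to $R'=SR_{UU}S$, where $S=\bigoplus_\mu\zeta_\mu\diag(1,\omega_\mu)$ has complex entries. The identity $I-(I+SRS)^{-1}=SR(I+S^2R)^{-1}S$ shows that $\mathcal L_{R'}$ depends on $(u_\mu,v_\mu)$ only through $(\zeta_\mu u_\mu,\zeta_\mu\omega_\mu v_\mu)$. Its coefficient of $\zeta_\mu^j$ is thus a polynomial of degree at most $j$ in $(u_\mu,v_\mu)$. Consequently, $I_{U'}(R')$ vanishes to fourth order at $\zeta_\mu=0$. For $\mu\in U'$, it also vanishes at $\omega_\mu=0$. We let each $\omega_\mu$ range over the disc of radius $\Omega=\eta^{-1/4}$.

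\emph{Large sets.} If $V>p/\Lambda$, take every $\zeta_\mu=1$. Then $S$ commutes with $G_{UU}\oplus I$, and $I+R'$ is $\sqrt\eta$-close to that matrix. The Schwarz lemma in the variables $\omega_\mu$ gives $|I_{U'}(R_{UU})|\le(C\eta^{1/4})^V$. There are at most $(e\Lambda)^V$ sets $U$ of this size.

\emph{Small sets.} Let $V\le p/\Lambda$. Let $\hat R$ be $R$ with its $v$-rows and $v$-columns multiplied by $\Omega$, so that $\|\hat R\|\le2\Lambda$. We apply Lemma \ref{lem:count} to the real quadratic form $x\mapsto\operatorname{Re}(x^\top\hat Rx)/(2\Lambda)$ on $\mathbb C^{2p}=\R^{4p}$. Its diagonal blocks are traceless, because it changes sign under $x\mapsto ix$. By the Takagi factorization, the conclusion $R_{UU}\preceq D$ of the lemma reads
\[
\|D^{-1/2}\hat R_{UU}D^{-1/2}\|\le2\Lambda .
\]
(If some $d_\mu=0$, the corresponding rows of $R_{UU}$ vanish and $I_{U'}=0$.)

Call a site light if $d_\mu\le\delta_1$, and heavy otherwise. We let $|\zeta_\mu|^2\le\delta_1/d_\mu$ at light sites, and set $\zeta_\mu=1$ at heavy sites. The part of $R'$ with at least one light index then has norm at most $C\sqrt{\delta_1}$. On the heavy sites, $R'$ is within $\Lambda\sqrt\eta$ of $(G-I)\oplus0$. Let $G'$ equal $G$ on the heavy sites and the identity on the light ones. By Assumption \ref{ass}, $G'\succeq I/\Lambda$. So $I+R'$ is $\delta_0$-close to $G'\oplus I$ on the whole polydisc, once $\delta_1$ is a small constant and $\eta$ is small. The Schwarz lemma now gives
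\begin{align}
|I_{U'}(R_{UU})|\le C^V\eta^{|U\setminus U'|}\Omega^{-|U'|}\prod_{\mu\text{ light}}(d_\mu/\delta_1)^2\le(C\eta^{1/4})^V\prod_{\mu\in U}d_\mu^2 .
\end{align}
Summing over $U'$ and $U$ with Lemma \ref{lem:count}, we find $|\varrho|\le1+e^{C\Delta(\hat R)^2}\sum_{V\ge1}(C\eta^{1/4})^V$. The constant in the sum does not depend on $\eta$. Fixing $\eta$ small proves \eqref{eq:upper}.

\subsection{The lower bound}

Let $F$ be holomorphic on $|t|<2$, with $|F|\le e^A$ and $|F(0)|\ge e^{-A}$. Suppose that $F>0$ and $|(\log F)'|\le Cp$ on $[0,1]$. In the disc slit along $[1-\delta,1]$, the harmonic measure of the slit seen from $0$ is at least $c/\log(1/\delta)$. By subharmonicity of $\log|F|$, some point of the slit has $\log F\ge-CA\log(1/\delta)$. Therefore
\begin{align}\label{eq:twoconst}
\log F(1)\ge-CA\log(1/\delta)-C\delta p .
\end{align}
We use this twice, decreasing $c_0$ so that \eqref{eq:hyp} holds along both paths. Let $R_0=(G-I)\oplus0$. By Assumption \ref{ass}, $\Delta(R_0)^2=o(p)$.

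First, let $r_t=r^te^{a(t)+b(t)u^2}$, where $a$ and $b$ are the unique small holomorphic functions for which $\int r_t\,d\gamma=\int u^2r_t\,d\gamma=1$. They exist by the contraction principle, since the Jacobian of these conditions is close to $\left(\begin{smallmatrix}1&1\\1&3\end{smallmatrix}\right)$, and they vanish at $t=0$ and $t=1$. Take $F(t)=\varrho(R_0,r_t\gamma\otimes\gamma)$. Then $F(0)=1$, and $F(1)=\varrho(R_0,\nu)$ because $\mathcal L_{R_0}$ does not depend on $\mathbf v$. By \eqref{eq:upper} we may take $A=o(p)$. Letting $\delta\to0$ slowly in \eqref{eq:twoconst} gives $\log\varrho(R_0,\nu)\ge-o(p)$.

Second, take $F(t)=\varrho(R_0+t(R-R_0),\nu)$, with $A=C\Delta(R)^2+o(p)$. Then \eqref{eq:twoconst} is the lower bound in Proposition \ref{prop:neuron}.

It remains to check the derivative bound. Writing $\mathbf u=G^{1/2}\mathbf g$ with $\mathbf g$ standard Gaussian, both functions have the form $F(t)=\E e^{H_t(\mathbf g)}$, where $|H_t|$ and $|\partial_tH_t|$ are at most $C\eta(p+|\mathbf g|^2)$. By Jensen's inequality, the mean of $|\mathbf g|^2/8$ under the tilted law is at most $\log\E e^{H_t+|\mathbf g|^2/8}-\E H_t\le Cp$. Hence $|(\log F)'|\le Cp$. \qed

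\section{Properties of the renormalized linear network}\label{app:linear}

Throughout this appendix, $\varepsilon$ and $\|\Theta\|$ are small. A \emph{word} $w$ is a product of $|w|$ letters from $\{P,T,G_\lambda/(2\Lambda)\}$. Each letter has norm at most one. We put $\tau_w=p^{-1}\langle\tr w\rangle_\lin$.

\subsection{Log-concavity}

We have $P=(I+A^\top A)^{-1}$, where $A$ is $\sqrt{\beta/n}$ times the $n\times p$ matrix of postactivations. The matrices $P$, $AP$, and $APA^\top$ have norm at most one. So, along a direction in $A$ of unit Frobenius norm, $\|\dot P\|_F$, $\|\ddot P\|_1$, and the second derivative of $\log\det P$ are bounded by absolute constants.

Write $\xi_i=\cC_0^{1/2}\mathbf g_i$. In the variables $\mathbf g_i$, the Hessian of $\log\Psi$ has norm at most $C\varepsilon$, and a word $w$ is $C|w|n^{-1/2}$-Lipschitz in Frobenius norm. The negative log posterior thus has Hessian between $\frac12I$ and $2I$. The same holds after tilting by $e^{n\tr JQ}$ if $\|J\|$ is small. Such measures satisfy the Poincar\'e inequality and Gaussian concentration for Lipschitz functions, with absolute constants \cite{ledoux}.

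Under the tilted measures, each $\xi_i$ is centered and has bounded covariance. The Poincar\'e inequality then gives $\var(n\tr JQ)\le Cn\|J\|_F^2$. Integrating twice in the strength of the tilt, we obtain
\begin{align}\label{eq:Jconc}
\log\big\langle e^{n\tr J(Q-\langle Q\rangle_\lin)}\big\rangle_\lin\le Cn\|J\|_F^2 .
\end{align}

\subsection{The entries of a word}

\begin{lemma}\label{lem:words}
For each fixed word, $\langle\Delta(w-\tau_wI)^2\rangle_\lin=o(p)$.
\end{lemma}

\begin{proof}
Concentration of the entries gives $\langle\Delta(w-\langle w\rangle_\lin)^2\rangle_\lin=O(\log p)$. By Assumption \ref{ass}, it remains to approximate $\langle w\rangle_\lin$ within $\delta\sqrt p$ in Frobenius norm, for any fixed $\delta>0$, by a polynomial in $G$ and $T$ of bounded degree and with bounded coefficients.

Write the matrix of postactivations as $g\tilde G^{1/2}$ with $g\in\R^{n\times p}$, and run the discretized Langevin dynamics
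\[
g_{j+1}=g_j-\eta\,g_j\Big(I-\frac mn\tilde G^{1/2}\Phi\tilde G^{1/2}\Big)+\sqrt{2\eta}\,\Xi_j,\qquad g_0=0,
\]
where $\Phi$ is evaluated at $g_j$ and the $\Xi_j$ are independent standard Gaussian matrices. For a potential on $\R^{np}$ with Hessian between $\frac12I$ and $2I$ and minimum at zero, the Wasserstein-2 distance from the law of $g_j$ to equilibrium is at most $C[(1-\eta/2)^j+\sqrt\eta]\sqrt{np}$ \cite[Theorem 1]{dk}. Thus $\|\E w(g_j)-\langle w\rangle_\lin\|_F\le\frac12\delta\sqrt p$ for some $\eta$ and $j$ that do not depend on $n$.

Outside an event of exponentially small probability, the noise matrices and the iterates have operator norm $O(\sqrt n)$. We may then replace $P$, $\tilde G^{1/2}$, and $G_\lambda$ at each step by uniform polynomial approximations. This approximates $w(g_j)$ in operator norm by a polynomial in $G$, $T$, and the matrices $\Xi_a^\top\Xi_b/n$, with bounded degree and coefficients. The exceptional event contributes negligibly to its mean. By Wick's theorem, that mean is a polynomial in $G$ and $T$ whose coefficients are polynomials in $p/n$, $1/n$, and normalized traces of products of $G$ and $T$. These are bounded.
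\end{proof}

\subsection{Existence of a self-consistent solution}

Let $\bar\Sigma$ be the left side of \eqref{eq:sc}. We seek a fixed point of the continuous map $\Theta\mapsto\Sigma^{-1}+\Theta-\bar\Sigma^{-1}$. Integration by parts gives $\langle Q\rangle_\lin=\cC_0+\frac mn\cC_0\langle(0\oplus\Phi)Q\rangle_\lin$, so $\bar\Sigma$ is within $O(\varepsilon)$ of its prior value. By \eqref{eq:params}, the map equals
\[
\diag\big(1+\lambda-p/\tr G_\lambda,\ 0\big)+O(\varepsilon)=\diag\big(O(\lambda)+o(1),\ 0\big)+O(\varepsilon).
\]
If $\Theta_{12}=\Theta_{22}=0$, then $1+\lambda=1/\Sigma_{11}+\Theta_{11}=1$. Hence $|\lambda|\le C(|\Theta_{12}|+|\Theta_{22}|)$. The map therefore preserves a box $|\Theta_{12}|,|\Theta_{22}|\le C\varepsilon$, $|\Theta_{11}|\le C'\varepsilon+o(1)$, and Brouwer's theorem applies.

\subsection{Random datasets}\label{app:data}

We check Assumption \ref{ass} for the example in \S\ref{sec:shallow}. The bounds on $\|G\|$ and $\|G_{yy}\|$ and the condition on submatrices are standard for sub-Gaussian matrices \cite{vershynin}. Let $\mathbf z_\mu=(\mathbf x_\mu,\mathbf y_\mu)$ and $S=n^{-1}\sum_\mu\mathbf z_\mu\mathbf z_\mu^\top$. Up to a bounded scalar, $v_{\mu\nu}=n^{-1}\mathbf z_\mu^\top E_1SE_2\cdots SE_j\mathbf z_\nu$ for coordinate projections $E_a$. Separating the terms $\mu$ and $\nu$ from $S$ writes this as a polynomial in forms $n^{-1}\mathbf z_a^\top A\mathbf z_b$, where $a,b\in\{\mu,\nu\}$ and $A$ is independent of both examples and bounded with high probability.

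If $\mu\ne\nu$, every monomial contains a form with $a\ne b$, and these tend to zero uniformly. If $\mu=\nu$, the Hanson--Wright inequality for Lipschitz images of Gaussian vectors \cite{adamczak} replaces each form by a normalized trace. Restoring example $\mu$ to $S$ changes that trace by $O(1/n)$. So the diagonal entries agree up to $o(1)$.

\section{Replacing the neurons}\label{app:replace}

In this appendix, we prove Theorem \ref{thm:shallow}.

\subsection{Sources and hybrid networks}

Fix a cutoff $j_0$, let $\omega_w=12^{-|w|}$, and define the defect
\begin{align}
\cD=\sum_{|w|\le j_0}\omega_w^2\,\Delta(w-\tau_wI)^2 .
\end{align}
We write $\cE$ for any deterministic quantity bounded by $C2^{-j_0}p+o(p)$. The $o(p)$ terms may depend on $j_0$, but constants do not. We will send $n\to\infty$ and then $j_0\to\infty$. Removing one neuron changes each word by at most $|w|$ in Frobenius norm, and hence changes $\sqrt{\cD}$ by $O(1)$. In the bounds below, $\cD$ may thus be evaluated with or without a given neuron.

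Let $b_0$ be a small constant. Let $\mathcal B$ be the set of families $B=(B_w)_{|w|\le j_0}$ of $p\times p$ matrices with $\|B_w\|\le b_0$ and at most one nonzero entry in each row. Fix also a symmetric $2p\times2p$ matrix $J$ with $\|J\|\le b_0$. We put $|B|^2=\sum_w\|B_w\|_F^2$, $b^2=|B|^2+\|J\|_F^2$, and
\begin{align}
\mathcal S_B=\sum_w\omega_w\tr B_w^\top(w-\tau_wI)+\tr J(Q-\langle Q\rangle_\lin).
\end{align}
By the Cauchy--Schwarz inequality, $|\mathcal S_B-\mathcal S_0|\le|B|\sqrt{\cD}$. For a network with $k$ nonlinear and $n-k$ linear neurons, we define
\begin{align}
\cF_k(B)=\frac1n\log\frac{\int\Psi e^{n\mathcal S_B}\,d\mathsf N^{\otimes k}d\mathsf G^{\otimes(n-k)}}{\int\Psi\,d\mathsf G^{\otimes n}},
\end{align}
and let $\langle\cdot\rangle_{k,B}$ denote averages under the measure in the numerator, normalized. Lipschitz concentration, \eqref{eq:Jconc}, and Lemma \ref{lem:words} give
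\begin{align}\label{eq:F0}
\cF_0(B)\le Cb^2+o(p).
\end{align}

\subsection{The interaction seen by one neuron}

Fix all neurons but one, and let $P_-$ be the matrix $P$ computed without that neuron. By the Sherman--Morrison formula, restoring it gives $P=P_--\mathbf a\mathbf a^\top$ and adds $\frac m2f(t)$ to $\log\Psi$, where
\begin{gather*}
t=\frac\beta n\big(\mathbf s^\top P_-\mathbf s,\ \mathbf s^\top P_-TP_-\mathbf s\big),\qquad\mathbf a=\sqrt{\frac{\beta}{n(1+t_1)}}\,P_-\mathbf s,\\
f(t)=-\log(1+t_1)+(1+\beta\|G_{yy}\|)\frac{t_2}{1+t_1}.
\end{gather*}
On the cone $0\le t_2\le t_1$, the first two derivatives of $mf$ are bounded by $C\varepsilon n/\beta$. For a deterministic point $t^*$ of this cone, define
\[
M(P)=0\oplus\frac{\beta m}n\big(\partial_1f(t^*)P+\partial_2f(t^*)PTP\big),\qquad\bar t(P)=\frac\beta n\big(\tr P[\cC_M]_{ss},\ \tr PTP[\cC_M]_{ss}\big).
\]
Then $\|M\|\le C\varepsilon$, and $\bar t$ lies in a bounded part of the cone. By Brouwer's theorem, we can choose $t^*=\langle\bar t(P)\rangle_\lin$.

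Consider the series $\cC_M=\cC_0+\sum_{j\ge1}\cC_0(M\cC_0)^j$. Each $p\times p$ block of its $j$th term is a combination of words of length at most $4j+1$, with deterministic coefficients of total size at most $(C\varepsilon)^j$. The term $\cC_0$ is controlled by Assumption \ref{ass}. Let $\Sigma'$ be the mean under $\langle\cdot\rangle_\lin$ of the average of the $2\times2$ diagonal blocks of $\cC_M$. For small $\varepsilon$, summing the series gives
\begin{align}\label{eq:series}
\Delta(\cC_M-\Sigma'\otimes I)^2\le C\varepsilon\cD+\cE,\qquad|\bar t-t^*|\le C\frac\beta n\sqrt{p(\cD+\cE)} .
\end{align}

\begin{lemma}\label{lem:step}
With the other neurons fixed, let $\Upsilon=\log\big(\int\Psi e^{n\mathcal S_B}d\mathsf N\big/\int\Psi e^{n\mathcal S_B}d\mathsf G\big)$. If $b_0$ and $\varepsilon$ are small, then
\begin{align}\label{eq:stepup}
\Upsilon\le C\varepsilon\cD+Cb^2+\cE .
\end{align}
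If $B=0$ and $J=0$, then for $0<\delta\le1/2$ we also have
\begin{align}\label{eq:stepdown}
\Upsilon\ge-(C\varepsilon\cD+\cE)\log(1/\delta)-C\delta p .
\end{align}
\end{lemma}

\begin{proof}
Here $M$, $\cD$, and all words are evaluated at $P_-$.

\emph{Concentration of quadratic forms.} Let $\mathcal A$ be the list of symmetric matrices of the quadratic forms in $\xi$ that appear in this proof. Its length is bounded in terms of $j_0$. Let $q(\xi)$ be the least $q\ge0$ such that
\[
|\xi^\top A\xi-\tr A\cC_M|\le\|A\|_F\sqrt q+\|A\|q\qquad\text{for all }A\in\mathcal A .
\]
If $\|A\|$ is small, then $\log z(M+2A)\le\log z(M)+\tr A\cC_M+C\|A\|_F^2$ and $\Delta_{M+2A}\le\Delta_M+C\|A\|_F$. We combine these with the upper bound in Proposition \ref{prop:neuron}, and apply Chernoff's inequality with parameter $\pm c\min(\sqrt x/\|A\|_F,1/\|A\|)$. The set $\{q>x\}$ then has mass at most $4|\mathcal A|z(M)e^{C\Delta_M^2-cx}$ under $e^{\xi^\top M\xi/2}\mathsf N$. The same holds for $\mathsf G$ without the term $\Delta_M^2$. Hence, for a constant $c_1>0$,
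\begin{align}\label{eq:qmoment}
\int e^{\xi^\top M\xi/2+2c_1q}d\mathsf G\le z(M)e^{o(p)},\qquad\int e^{\xi^\top M\xi/2+2c_1q}d\mathsf N\le z(M)e^{C\Delta_M^2+o(p)}.
\end{align}

\emph{Linearizing the likelihood.} The linear term in the expansion of $\frac m2f(t)$ about $t^*$ is $\frac12\xi^\top M\xi$ plus a constant. The remainder is at most $C(\varepsilon n/\beta)\min(|t-t^*|,|t-t^*|^2)$. By \eqref{eq:series},
\[
|t-t^*|\le C\frac\beta n\Big(\sqrt{p(q+\cD+\cE)}+q\Big).
\]
Since $\beta p/n\le C$, the remainder is at most $C\varepsilon(q+\cD+\cE)$.

\emph{Linearizing the sources.} We substitute $P=P_--\mathbf a\mathbf a^\top$ in $n\tr B_w^\top w$. Besides a constant, this gives at most $2^{|w|}$ terms $\pm\beta\,c(\xi)\,\xi^\top A\xi$, with $\|A\|\le b_0$ and $\|A\|_F\le\|B_w\|_F$. Here $c(\xi)$ is the product of $(1+t_1)^{-1}$ and fewer than $|w|$ factors $t_{w'}/(1+t_1)$, where $t_{w'}=\frac\beta n\mathbf s^\top P_-w'P_-\mathbf s$ for a subword $w'$.

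As $|t_{w'}|\le t_1$, every factor is bounded by one and is Lipschitz in $(t_1,t_{w'})$. Let $\bar c$ be the value of $c$ when these forms are replaced by their means under $\N(0,\cC_M)$. Then
\[
|c-\bar c|\le C|w|\min\big(1,\sqrt{q/p}+q/p\big)\le C|w|\sqrt{q/p}.
\]
Since $|\tr A\cC_M|\le C\sqrt p\|A\|_F$, each term is within $C|w|\|B_w\|_F\sqrt q+Cb_0q$ of a constant. The term $\xi^\top J\xi$ obeys the analogous bound, and $\sum_w\omega_w|w|2^{|w|}<\infty$. Altogether, for small $b_0$ and $\varepsilon$,
\begin{align}\label{eq:linearized}
\log\Psi+n\mathcal S_B=\text{const}+\tfrac12\xi^\top M\xi+e(\xi),\qquad|e|\le c_1q+\mathcal R,\qquad\mathcal R=C\varepsilon\cD+Cb^2+\cE .
\end{align}

\emph{Comparing the integrals.} Let $I_{\mathsf G}$ and $I_{\mathsf N}$ be the logarithms of the integrals of $e^{\xi^\top M\xi/2+e}/z(M)$ against the two measures, so that $\Upsilon=I_{\mathsf N}-I_{\mathsf G}$. We use \eqref{eq:qmoment} for upper bounds. For lower bounds we apply Jensen's inequality, first to $e^{e}$ and then to $e^{2c_1q}$. This gives $|I_{\mathsf G}|\le\mathcal R+o(p)$ and
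\begin{align}\label{eq:IN}
\tfrac32\log\rho(M)-\mathcal R-C\Delta_M^2-o(p)\le I_{\mathsf N}\le\mathcal R+C\Delta_M^2+o(p).
\end{align}

It remains to bound $\Delta_M$, which is where \eqref{eq:sc} is used. In the linear network without sources, \eqref{eq:qmoment}, \eqref{eq:linearized}, and Jensen's inequality bound the conditional mean of $q$ by $C\mathcal R+o(p)$. By Lemma \ref{lem:words}, $\langle q\rangle_\lin\le\cE$. We apply the definition of $q$ to the three forms in $\sum_\mu\chi_\mu\chi_\mu^\top$, and note that replacing $P_-$ by $P$ changes $\cC_M$ by a bounded matrix of bounded rank. With \eqref{eq:sc}, this gives $p\|\Sigma-\Sigma'\|^2\le\cE$. So \eqref{eq:series} implies $\Delta_M^2\le C\varepsilon\cD+\cE$. The lemma follows from \eqref{eq:IN} and Proposition \ref{prop:neuron}.
\end{proof}

\subsection{The upper bound}

Lemma \ref{lem:step} bounds the change in $\cF_k$ by the mean defect. We now bound the mean defect by the functions $\cF_k$. Let $\theta\le b_0/4$ be a small constant, and define
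\begin{align}
X=\max_{0\le k\le n}\ \sup_{B\in\mathcal B}\Big\{\cF_k(B)-\frac{|B|^2}{4\theta}\Big\}.
\end{align}
This is finite, and $X\ge\cF_0(0)\ge0$ by Jensen's inequality. We have
\[
\theta\cD=\max_{B\in\mathcal B}\Big\{\mathcal S_B-\mathcal S_0-\frac{|B|^2}{4\theta}\Big\}.
\]
Indeed, the maximizer keeps the largest entry in each row of $2\theta\omega_w(w-\tau_wI)$. Its columns have disjoint supports, so its operator norm is at most $4\theta$. Rounding its entries toward zero to multiples of $1/p$ changes the value by $o(1)$ and leaves $e^{O(p\log p)}$ choices of $B$. Bounding the maximum of the exponentials by their sum, we obtain
\[
\cF_k(B)+\frac1n\log\big\langle e^{n(\theta\cD+\mathcal S_0-\mathcal S_B)}\big\rangle_{k,B}\le X+o(p).
\]
Jensen's inequality and $|\mathcal S_B-\mathcal S_0|\le\theta\cD/2+|B|^2/(2\theta)$ then give
\begin{align}\label{eq:defect}
\langle\cD\rangle_{k,B}\le\frac2\theta\big(X-\cF_k(B)\big)+\frac{|B|^2}{\theta^2}+o(p).
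\end{align}

Since $e^{n(\cF_k-\cF_{k-1})}=\langle e^{\Upsilon}\rangle_{k-1,B}=1/\langle e^{-\Upsilon}\rangle_{k,B}$, Jensen's inequality also gives
\begin{align}\label{eq:jensen}
\langle\Upsilon\rangle_{k-1,B}\le n\big(\cF_k(B)-\cF_{k-1}(B)\big)\le\langle\Upsilon\rangle_{k,B}.
\end{align}
Suppose that $\cF_k(B)>0$. We sum the upper bound starting from the last index $j<k$ with $\cF_j(B)\le0$, or from $j=0$ if there is none. At every later index the term $-\cF$ in \eqref{eq:defect} may be dropped. With \eqref{eq:F0} and \eqref{eq:stepup}, we get
\[
\cF_k(B)\le C_1b^2+C\varepsilon\Big(\frac X\theta+\frac{|B|^2}{\theta^2}\Big)+\cE .
\]
This holds trivially if $\cF_k(B)\le0$. The constants do not depend on $\theta$. We choose $\theta\le1/(8C_1)$, and then $\varepsilon_0$ so small that $C\varepsilon_0/\theta\le1/8$. Subtracting $|B|^2/(4\theta)$ and taking the supremum yields
\begin{align}\label{eq:X}
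X\le C\|J\|_F^2+\cE .
\end{align}

\subsection{The lower bound and the four conclusions}

Take $J=0$ and let $y_k=X-\cF_k(0)\ge0$. By \eqref{eq:X}, $y_0=X\le\cE$. Combining \eqref{eq:stepdown}, \eqref{eq:defect}, and \eqref{eq:jensen}, and decreasing $\varepsilon_0$ if needed, we find
\[
y_k\le\Big(1+\frac{\log(1/\delta)}{2n}\Big)y_{k-1}+\frac{\cE\log(1/\delta)+C\delta p}n,\qquad\text{so}\qquad y_n\le\frac{\cE\log(1/\delta)}{\sqrt\delta}+C\sqrt\delta\,p .
\]
We let $n\to\infty$, then $j_0\to\infty$, then $\delta\to0$. As $\cF_n(0)$ does not depend on $j_0$, it is $o(p)$. By \eqref{eq:mass}, this is part (a).

In the same limit, \eqref{eq:defect} shows that $\langle\Delta(w-\tau_wI)^2\rangle=o(p)$ for every word. This implies (c), since $G$ is uniformly approximated by polynomials in $G_\lambda$.

For general $J$, \eqref{eq:X}, part (a), and Jensen's inequality give $\tr J(\langle Q\rangle-\langle Q\rangle_\lin)\le C\|J\|_F^2+o(p)$. Take $J=\delta\operatorname{sign}(\langle Q\rangle-\langle Q\rangle_\lin)$. Then $\|\langle Q\rangle-\langle Q\rangle_\lin\|_1\le C\delta p+o(p)/\delta$, which proves (b).

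For (d), both laws are symmetric, so it suffices to test against even functions $\psi(h)$ with $|\psi|\le1$, which may depend on $n$. For small $\delta>0$, the implicit function theorem gives a probability law $\nu'$ with covariance $\Sigma$ and
\[
\log\frac{d\nu'}{d\nu_\Theta}=\delta\psi(h)+\chi^\top\Theta'\chi+\text{const},\qquad\Theta'=O(\delta).
\]
Here we work in a basis of the span of $h^2$, $h\phi$, and $\phi^2$ modulo constants. The mean of this logarithm under $\nu_\Theta$ is $O(\delta^2)$. The law $\nu'$ satisfies the hypotheses of \eqref{eq:upper}, so \eqref{eq:X} also holds with $\mathsf N$ replaced by $\varpi\,\nu'^{\otimes p}$. By (a) and Jensen's inequality, $p^{-1}\sum_\mu\langle\log\frac{d\nu'}{d\nu_\Theta}(\chi_{1\mu})\rangle\le o(1)$. By (b) and \eqref{eq:sc}, the quadratic term has asymptotically the same mean as under $\nu_\Theta$. Hence
\[
\frac1p\sum_\mu\langle\psi(h_{1\mu})\rangle-\int\psi\,d\nu_\Theta\le C\delta+o(1).
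\]
Letting $\delta\to0$ proves (d). \qed

\section{The width threshold for deep networks}\label{app:deep}

In this appendix, we prove Theorem \ref{thm:deep}. Constants may depend on $L$, $\beta$, $\Lambda$, and $\pi$. Let $S_\ell$ be the $n\times p$ matrix of postactivations in layer $\ell$, divided by $\sqrt n$, so that $K^{(\ell)}=S_\ell^\top S_\ell$. We use the inequalities
\begin{gather}
\|A^\top A-B^\top B\|_1\le(\|A\|_F+\|B\|_F)\|A-B\|_F,\label{eq:gram}\\
|\log\Psi(K)-\log\Psi(K')|\le Cm\|K-K'\|_1 .\label{eq:lip}
\end{gather}

\subsection{The prior}

With prior probability tending to one,
\begin{align}\label{eq:typical}
\|S_\ell\|\le C,\qquad\|K^{(\ell)}-K_\infty^{(\ell)}\|_1=o(p),\qquad\|W^{(\ell)}\|\le C\sqrt n\quad(2\le\ell\le L),
\end{align}
where the first two bounds hold for all $\ell\le L$. To see this, condition on the previous layer. The rows of $\sqrt nS_\ell$ are then independent, centered, Lipschitz images of Gaussian vectors, which gives the first bound by induction \cite{vershynin}. The third is standard.

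For the second, we couple Gaussian rows of covariance $K^{(\ell-1)}$ with rows of covariance $K_\infty^{(\ell-1)}$, using the Powers--St{\o}rmer inequality $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_1$ and \eqref{eq:gram}. The sampling error for $n$ independent rows has Frobenius norm $O(p/\sqrt n)$, and hence trace norm $O(p\sqrt{p/n})=o(p)$. This argument is unchanged if each row receives an independent bias vector.

\subsection{Above the threshold}

We have $\Psi\le1$, and $\Psi\ge e^{-Cmp}$ on the set \eqref{eq:typical}. The posterior therefore has density at most $e^{Cmp}$ with respect to the prior. By Gaussian concentration, with posterior probability tending to one, the hidden weights lie within Euclidean distance $r\sqrt n$ of that set, where $r^2=Cmp/n$.

Let $e_\ell$ be the Frobenius distance between the matrices $S_\ell$ at such a point and at a nearby point satisfying \eqref{eq:typical}. Then $e_1\le Cr$ and $e_\ell\le(C+r)e_{\ell-1}+Cr$, so
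\[
e_\ell^2\le C(1+mp/n)^\ell .
\]
This is $o(p)$ if $n\gg mp^{1-1/\ell}$, and \eqref{eq:gram} proves (a).

For a linear network with $n\gg m$, we have $r^2=o(p)$. The change in each weight matrix, divided by $\sqrt n$, is then the sum of a matrix of rank $o(p)$ and a matrix of operator norm $o(1)$. The same is true of the change in $K^{(L)}$, so $d(K^{(L)},K_\infty^{(L)})\to0$.

\subsection{Below the threshold}

Truncating the biases at a large value changes $K_\pi$ by an arbitrarily small multiple of $p$ in trace norm. By \eqref{eq:lip}, we may assume that $\pi$ has bounded support. Draw $c_1,\ldots,c_n$ independently from $\pi$.

Let $t=p^{1/(2L)}$ and $a_\ell=t^\ell/\sqrt p$. Then $a_L=1$, and $n^{-1/2}\ll a_\ell\ll1$ for $\ell<L$. Let $q_\ell$ be the common diagonal entry of $K_\infty^{(\ell-1)}$, and let $\kappa_\ell=\E\phi'(h)>0$ for $h\sim\N(0,q_\ell)$. Split the neurons of each layer into blocks $I_1,\ldots,I_k$ of nearly equal size. Let $\bar s^{(\ell)}_{g\mu}$ be the average postactivation of block $I_g$ in layer $\ell$ on example $\mu$. We translate the weights so that $h^{(\ell)}_{i\mu}$ receives the additional input
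\begin{align}\label{eq:shift}
\begin{cases}
a_1\mathbf 1\{g(\mu)=g\}&\ell=1,\ i\in I_g,\\[2pt]
t\,\bar s^{(\ell-1)}_{g\mu}/\kappa_{\ell-1}&1<\ell<L,\ i\in I_g,\\[2pt]
\sum_gc_{ig}\,t\,\bar s^{(L-1)}_{g\mu}/\kappa_{L-1}&\ell=L .
\end{cases}
\end{align}
In the first layer, this needs a translation of squared norm at most $\Lambda npa_1^2=\Lambda nt^2$, since $G\succeq I/\Lambda$. In later layers, each weight moves by $O(t/\sqrt n)$. The total squared norm is at most $Cnp^{1/L}$.

Fix $\mu$, and consider the translated prior. We claim that, for $\ell<L$, the additional input to block $I_g$ is $a_\ell(\mathbf 1\{g(\mu)=g\}+o(1))$ in probability. This holds for $\ell=1$. Given the previous layer, the remaining inputs to layer $\ell$ are independent centered Gaussians of variance $q_\ell+o(1)$. Since $\phi$ is odd and smooth, and the sampling error is $O(n^{-1/2})=o(a_\ell)$, we get
\[
\bar s^{(\ell)}_{g\mu}=\kappa_\ell a_\ell\big(\mathbf 1\{g(\mu)=g\}+o(1)\big).
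\]
With \eqref{eq:shift}, this continues the induction, and shows that the additional input in the last layer is $c_{i,g(\mu)}+o(1)$. The estimates are uniform in $\mu$, because the laws involved depend only on $g(\mu)$.

The additional inputs before the last layer tend to zero. So $S_L$ is within $o(\sqrt p)$, in Frobenius norm and in probability, of the corresponding matrix for the untranslated network with biases $c_{i,g(\mu)}$ added to its last hidden layer. By the argument for \eqref{eq:typical}, $\|K^{(L)}-K_\pi-K'\|_1=o(p)$ with probability tending to one. Here $K'\succeq0$ is the second moment matrix of the conditional means $\E_{\mathbf h}\phi(h_\mu+c_{g(\mu)})$. It has rank at most $k$ and trace at most $p$, so it changes $\log\Psi$ by $O(m\log p)$.

Call this event $\mathcal H$, and fix values of the $c_i$ for which it has probability at least $1/2$ under the translated prior. By the Cauchy--Schwarz inequality, its probability under the original prior is at least $\frac14\exp(-Cnp^{1/L})$. With \eqref{eq:lip}, this gives
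\begin{align}
\log Z\ge\log\Psi(K_\pi)-o(mp)-Cnp^{1/L}.
\end{align}
The last term is $o(mp)$ when $n\ll mp^{1-1/L}$. Moreover, the posterior probability that $\Psi(K^{(L)})\le e^{-x}Z$ is at most $e^{-x}$. This proves (b).

\subsection{Identifying the learned kernel}

Let $P_\pi=(I+\beta K_\pi)^{-1}$, and let $x_1,\ldots,x_p$ be the eigenvalues of $P_\pi^{-1/2}PP_\pi^{-1/2}$. From \eqref{eq:Psi},
\begin{align}\label{eq:KL}
\frac2m\log\frac{\Psi(K_\pi)}{\Psi(K)}=\sum_j(x_j-1-\log x_j)+\tr\big[(\beta G_{yy}-P_\pi^{-1})(P-P_\pi)\big].
\end{align}
In the first case of (c), the trace is $o(p)$ uniformly in $K$. In the second, we take $K_\pi=0$, and the trace is non-negative. In both cases, (b) gives $\sum_j(x_j-1-\log x_j)=o(p)$ in posterior probability. Hence $\sum_j|x_j-1|=o(p)$, and $\|P-P_\pi\|_1=o(p)$. This proves (c). \qed

We finish with the two further claims made in \S\ref{sec:deep}. The event $\mathcal H$ does not depend on the targets, and $\log\Psi$ is affine in $G_{yy}$. For targets drawn from $\N(0,K_\pi+\beta^{-1}I)$, the mean of $G_{yy}$ has bounded norm. Restricting the prior to $\mathcal H$ and applying Jensen's inequality therefore bounds the mean of $\log(\Psi(K_\pi)/Z)$ by $o(mp)+Cnp^{1/L}$. This mean is the Kullback--Leibler divergence in question. For the GP, \eqref{eq:KL} with $K=K_\infty^{(L)}$ gives the divergence $\frac m2\sum_j(x_j-1-\log x_j)$.

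Finally, the analysis of \eqref{eq:shift} uses only $p=O(n)$. If every bias equals a large constant, it shows directly that $K^{(L)}$ is within a small multiple of $p$, in trace norm, of the matrix of ones. So (b) for $K_\pi=0$, and with it the second case of (c), also holds when $m$, $p$, and $n$ are proportional.

\end{document}
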